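# The Price of Hard Constraints in Adversarial MDPs, Instance by Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

In *constrained Markov decision processes* (CMDPs) with adversarial losses, stochastic costs and bandit feedback, being safe in every episode costs regret $\sqrt T/\rho$ in the worst case, where $\rho$ is the Slater parameter. We ask what it costs on a *given* CMDP with a *given* collection of losses. The answer is the value of a linear program in which an adversary spreads a budget of squared safety margin over the episodes. One efficient safe algorithm pays at most this value, plus a start-up cost and an $\widetilde{\mathcal O}(\sqrt T)$ term free of $\rho$. Conversely, for every CMDP with nondegenerate Bernoulli costs and every multiset of losses, some ordering forces any safe algorithm to pay this value. The match is up to similar additive terms and a factor polynomial in the size of the CMDP and in $\log T$.

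Two tight rates follow. Against a policy with feasibility margin $r$, safety costs $1/(\rho r)$. If the constraints have shadow price $\lambda$ in hindsight, it costs $\sqrt{\lambda T/\rho}$, whereas the same algorithm pays only $\lambda\sqrt T$ on i.i.d. losses. If no safe policy is known, these regret bounds hold with total violation $\widetilde{\mathcal O}(1/\rho)$, independent of $T$.

## 1 Introduction

A reinforcement learning agent often has to respect limits on risk or resource use while it is still learning. CMDPs (Altman, 1999) express such limits as thresholds on expected costs. The constraints are *hard* when slack in one episode cannot compensate for a violation in another.

Stradi et al. (2025) introduced CMDPs with adversarial losses and stochastic hard constraints. They designed a safe algorithm, `S-OPS`, and a constant-violation algorithm, `CV-OPS`, and proved that regret $\Omega(\sqrt T/\rho)$ is unavoidable for both goals. Zuo and Stradi (2026) then determined the minimax rate $\widetilde\Theta(\sqrt T/\rho+1/(d\rho))$, where $d$ is the margin of the safe policy given to the learner.

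In the lower bound of Stradi et al., the best policy lies exactly on the constraint boundary, and each unit of margin costs order $1/\rho$ in loss. This is as expensive as a constraint can be. Yet `S-OPS` can pay $\sqrt T/\rho$ even when an optimal policy is well inside the feasible set (Proposition 1). We therefore ask:

> *Given the CMDP and the losses, how much regret does safety force?*

Appendix A discusses related works.

### 1.1 Original contributions

We first define a *price of safety* $\Phi(c)$, which depends on the CMDP and on the multiset of losses. An adversary assigns a margin to each episode, with squares summing to at most $c$. The episodes that share a margin must then be served by one policy having that margin. The price is the largest excess loss the adversary can cause.

We then design Ladder Optimistic Policy Search (`L-OPS`). It runs one learner for each dyadic margin, and each learner serves as the safe policy for the next. It is safe if a strictly feasible policy is known, and has constant violation otherwise. In both cases its regret is at most $\Phi(C)$, plus a start-up cost and a $\rho$-free $\widetilde{\mathcal O}(\sqrt T)$ term (Theorems 1–3). Here $C=\widetilde{\mathcal O}(L^2D)$, where $L$ is the horizon and $D$ is the number of transition parameters.

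Finally, we prove a lower bound of $\Phi(L/1200)$, less similar additive terms, for *every* CMDP with nondegenerate Bernoulli costs and *every* multiset of losses (Theorem 4). The two values of $\Phi$ differ by a factor of at most $\widetilde{\mathcal O}(LD)$. We do not close this factor, but it is independent of the margins, costs and losses.

The table lists some consequences, omitting dimensions, logarithms and start-up costs.

| Quantity | Best earlier bound for adversarial CMDPs | `L-OPS` |
|---|---|---|
| Worst-case regret | $\sqrt T/\rho$ | $\sqrt T/\rho$ |
| Regret against a policy with margin $r$ | $\sqrt T/\rho$ | $\sqrt T+1/(\rho r)$ |
| Regret with hindsight shadow price $\lambda$ | $\sqrt T/\rho$ | $\sqrt T+\sqrt{\lambda T/\rho}$ |
| The same, when the losses are i.i.d. | $\sqrt T/\rho$ | $(1+\lambda)\sqrt T$ |
| Violation with no known safe policy | $1/\rho^4$ | $1/\rho$ |

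The second and third rows are tight (Corollary 3). Thus, under adversarial losses, the coefficient of $\sqrt T$ is the *geometric mean* of the shadow price and its Slater bound $1/\rho$. The algorithm knows none of $\rho$, $r$ and $\lambda$.

## 2 Preliminaries

### 2.1 Constrained Markov decision processes

We use the model of Stradi et al. (2025). The states $X$ are split into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and $A$ is the action set. An unknown transition function $P$ leads from each layer to the next. A *pair* is a nonterminal state together with an action, and $K$ is the number of pairs. For $x\in X_k$, let $n(x):=|X_{k+1}|$. Set $D:=\sum_{x,a}n(x)$, so that $L\le K\le D\le|X|^2|A|$.

In episode $t\in[T]$, an adversary picks $\ell_t\in[0,1]^K$, possibly using the earlier episodes. The cost vectors $g_{t,1},\dots,g_{t,m}\in[0,1]^K$ are i.i.d. across episodes, with unknown means $\bar g_i$ and known thresholds $\alpha_i\in[0,L]$. The learner picks a mixture of Markov policies, draws one of them, and follows it for the whole episode. It observes its trajectory and the losses and costs along it.

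The *occupancy measure* $q^{P,\pi}\in[0,1]^K$ lists the probabilities of visiting each pair, and its entries sum to $L$. These vectors form a polytope $\Delta(M)$. We write $q_t$ for the occupancy of the learner's mixture in episode $t$. An occupancy $q$ induces the policy $\pi^q(a|x)\propto q(x,a)$, taken uniform at states of zero mass.

### 2.2 Online learning with hard constraints

The *margin* of $q$ is $r(q):=\min_i(\alpha_i-\bar g_i^\top q)$. We assume that $\rho:=\max_{q\in\Delta(M)}r(q)$ is positive, and let $q^\rho$ attain it. For $0\le s\le\rho$, define
$$Q_s:=\{q\in\Delta(M):r(q)\ge s\},\qquad \mathrm{OPT}_s(\ell):=\min_{q\in Q_s}\ell^\top q .$$
Let $\Lambda:=\sum_t\ell_t$, and let $q^*$ attain $\mathrm{OPT}_0(\Lambda)$. The *regret* and the *cumulative positive violation* are
$$R_T:=\sum_t\ell_t^\top q_t-\mathrm{OPT}_0(\Lambda),\qquad V_T:=\max_i\sum_t[\bar g_i^\top q_t-\alpha_i]^+ .$$

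We consider two goals.

- **Safety.** The learner is given a policy $\pi^\diamond$ and a number $d$ with $0<d\le r(q^{P,\pi^\diamond})$. It must ensure $V_T=0$.
- **Constant violation.** No policy is given, and $V_T$ must be bounded independently of $T$.

### 2.3 The price of safety

Let $J:=\lceil\log_2(100LT)\rceil$ and $s_j:=L2^{-j}$ for $j=0,\dots,J$. The set of *levels* is $\mathcal S:=\{0\}\cup\{s_j:s_j\le\rho/2\}$. It has at most $J+1$ elements.

An *assignment* $p$ gives each episode $t$ a distribution $p_t$ over $\mathcal S$. Write $n_s:=\sum_tp_t(s)$ and $\Lambda_s:=\sum_tp_t(s)\ell_t$. The *budget* of $p$ is $\sum_sn_ss^2$, and its *value* is
$$\mathrm{val}(p):=\sum_{s\in\mathcal S}\mathrm{OPT}_s(\Lambda_s)-\mathrm{OPT}_0(\Lambda).$$

**Definition 1.** *The price of safety $\Phi(c)$ is the largest value of an assignment with budget at most $c$.*

Dualizing each $\mathrm{OPT}_s$ turns $\Phi(c)$ into a linear program. It does not depend on the order of the losses. Since $\mathrm{val}$ is concave, $\Phi$ is concave and nondecreasing, and $\Phi(0)=0$. Hence
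$$\Phi(c)\le\Phi(C)\le (C/c)\,\Phi(c)\qquad\text{for }0<c\le C.\tag{1}$$

We often use that $\mathrm{OPT}_s$ is superadditive in the loss. Also, mixing an optimizer with $q^\rho$ shows that, for $\ell\in[0,n]^K$ and $0\le r\le s\le\rho/2$,
$$0\le \mathrm{OPT}_s(\ell)-\mathrm{OPT}_r(\ell)\le nL\,\frac{s-r}{\rho-r}.\tag{2}$$

## 3 Concentration bounds

Fix $\delta\in(0,1)$ and let
$$\iota(k):=\ln\frac{4K(m+|X|)k^2}{\delta},\qquad \xi(0):=1,\qquad \xi(k):=\min\Big\{1,\sqrt{\iota(k)/k}\Big\}.$$
Then $\iota(k)\ge2+2\ln k$, and $\xi$ is nonincreasing.

Let $N_t(x,a)$ count the visits before episode $t$, and put $\xi_t(x,a):=\xi(N_t(x,a))$. Let $\widehat g_{t,i}$ and $\widehat P_t$ be the empirical costs and transitions, set to zero and to uniform at unvisited pairs. Let $g^\pm_{t,i}$ be $\widehat g_{t,i}\pm\xi_t$, clipped to $[0,1]$. Let $\mathcal P_t$ contain the layered transition functions $P'$ with
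$$\Big|\sqrt{P'(x'|x,a)}-\sqrt{\widehat P_t(x'|x,a)}\Big|\le\xi_t(x,a)\quad\text{for all }x,a,x'.$$

**Lemma 1 (Clean event).** *With probability at least $1-\delta$, we have $P\in\mathcal P_t$ and $g^-_{t,i}\le\bar g_i\le g^+_{t,i}$ for all $t$ and $i$.*

Let $\Delta(\mathcal P_t)$ be the set of all $q^{P',\pi}$ with $P'\in\mathcal P_t$ and $\pi$ Markov. Since $\mathcal P_t$ confines each entry to an interval, this set is a polytope with a polynomial-size description (Jin et al., 2020). The *optimistic set with margin $s$* is
$$\widehat Q_t(s):=\{\widehat q\in\Delta(\mathcal P_t):(g^-_{t,i})^\top\widehat q\le\alpha_i-s\ \text{ for all }i\}.$$
Under the clean event it contains $Q_s$.

For $\widehat q\in\Delta(\mathcal P_t)$ with policy $\pi=\pi^{\widehat q}$, define its *width* and its *upper occupancy bound* by
$$W_t(\widehat q):=\max_{i}\max_{P'\in\mathcal P_t}\Big\{(g^+_{t,i})^\top q^{P',\pi}-(g^-_{t,i})^\top\widehat q\Big\},\qquad u_t^{\pi}(x,a):=\max_{P'\in\mathcal P_t}q^{P',\pi}(x,a).$$
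Both can be computed by dynamic programming. Since $g^+_{t,i}-g^-_{t,i}\ge\xi_t\ge T^{-1/2}$, we always have $L/\sqrt T\le W_t(\widehat q)\le L$.

The next two lemmas control these quantities through $w_t(x,a):=n(x)\xi_t(x,a)^2$.

**Lemma 2.** *Suppose the bounds of Lemma 1 hold at episode $t$. Let $\widehat q\in\widehat Q_t(s)$, $\pi=\pi^{\widehat q}$, $q=q^{P,\pi}$ and $\omega=w_t^\top q$. Then:*

- *(a) $r(q)\ge s-W_t(\widehat q)$;*
- *(b) $W_t(\widehat q)\le14L\sqrt\omega$;*
- *(c) $\|u_t^\pi-\widehat q\|_1\le40L\sqrt{\omega\ln|X|}+700L|X|^2\omega$.*

**Lemma 3.** *Fix a filtration that reveals an indicator $\chi_t\in\{0,1\}$ before trajectory $t$ is generated, and let $q'_t$ be the conditional occupancy of that trajectory. With probability at least $1-\delta$, if $k:=\sum_t\chi_t\ge1$, then*
$$\sum_t\chi_t\,w_t^\top q'_t\le3D\iota(k)^2 .$$

From now on, $C(k):=2400L^2D\iota(k)^2$ and $C:=C(T)$.

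## 4 Guaranteeing safety and constant violation

`S-OPS` makes an optimistic policy safe by mixing it with a fixed policy that ignores the losses. This can be costly even when the fixed policy has the largest possible margin.

**Proposition 1.** *For $\rho\le1/4$ and $T\ge16$, there is a three-action instance with $L=1$ in which an optimal policy has margin $\rho/2$, yet `S-OPS`, given the policy of margin $\rho$, has $R_T\ge T/(1+\rho\sqrt T)$.*

`L-OPS` keeps $J+1$ learners, called *rungs*. Rung $j$ performs the mirror descent update of `SV-OPS` (Stradi et al., 2025), with the constraints tightened by $s_j$. Below, $\mathrm{KL}$ is the unnormalized relative entropy. Ties, including ties at $+\infty$, are broken arbitrarily.

**Algorithm 1: `L-OPS`**

Set $\eta:=\sqrt{L/(KT)}$ and $\tilde q^{\,j}\equiv1/K$ for all $j$. In each episode $t$:

1. Let $h$ be the smallest $j\le J$ with $\widehat Q_t(s_j)\neq\emptyset$. If there is none, select $\pi^\diamond$ (any policy if it is not given) and go to Line 5.
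2. For $j=h,h+1,\dots$, compute
$$\widehat q^{\,j}\in\arg\min_{q\in\widehat Q_t(s_j)}\mathrm{KL}(q\,\|\,\tilde q^{\,j}),\qquad\pi^j:=\pi^{\widehat q^{\,j}},\qquad W^j:=W_t(\widehat q^{\,j}).$$
Stop at the first $j$ with $W^j>s_j$.
3. If $j>h$, draw rung $j$ with probability
$$\theta:=\frac{s_{j-1}-W^{j-1}}{(s_{j-1}-W^{j-1})+(W^j-s_j)},$$
and rung $j-1$ otherwise.
4. If $j=h$, draw rung $h$ with probability $\theta:=d/(d+W^h)$, and $\pi^\diamond$ otherwise. If $\pi^\diamond$ is not given, use $\theta:=1$.
5. Play the selected policy and update the counts and estimates.
6. If a rung $b$ was drawn, update that rung only:
$$\widehat\ell_t(x,a):=\frac{\ell_t(x,a)\,\mathbb 1\{(x,a)\text{ visited}\}}{u_t^{\pi^b}(x,a)+\eta},\qquad\tilde q^{\,b}(x,a)\gets\widehat q^{\,b}(x,a)\,e^{-\eta\widehat\ell_t(x,a)}.$$

Line 2 stops by $j=J$, because $s_J<L/\sqrt T$. An episode therefore needs at most $J+1$ convex projections, which we assume are solved exactly. We say that a *top play* occurs when Line 4 draws rung $h$.

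### 4.1 Safety property

In Line 3, the certified slack of rung $j-1$ exactly offsets the possible violation of rung $j$. Only Line 4 needs $\pi^\diamond$.

**Theorem 1.** *Given $\pi^\diamond$ and $d$, `L-OPS` has $V_T=0$ with probability at least $1-\delta$.*

### 4.2 Cumulative positive constraints violation

A large margin is used only when the expected width is comparably large. Since the squared widths have a small sum, so do the squared margins.

**Lemma 4.** *Let $\rho\ge1/T$. Each of the following holds under the clean event, outside a further event of probability at most $\delta$.*

- *(a) If there are $k\ge1$ top plays, then $k\le C(k)/\rho^2$, and their widths sum to at most $C(k)/(2\rho)$.*
- *(b) The squared margins $s_b^2$ of the rungs drawn in Line 3 sum to at most $C$.*

Let $k^*$ be the largest integer $k$ with $k\rho^2\le C(k)$, and let $C^*:=C(k^*)$. Then $C^*=\widetilde{\mathcal O}(L^2D)$, with logarithms that involve $1/\rho$ but not $T$.

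**Theorem 2.** *Without $\pi^\diamond$, with probability at least $1-2\delta$, `L-OPS` violates the constraints in at most $C^*/\rho^2$ episodes, and $V_T\le C^*/\rho$.*

### 4.3 Cumulative regret

Each rung competes with the best policy having its margin, on the episodes in which it is drawn. By Lemma 4, the draws form an assignment of budget at most $C$. This leads to the main upper bound.

**Theorem 3.** *With probability at least $1-6\delta$, `L-OPS` attains*
$$R_T\le\Phi(C)+E_T,\qquad E_T=\widetilde{\mathcal O}\Big(L\sqrt{DT}+L|X|^2D+\frac{L^3D}{d\rho}\Big).$$
*If $\pi^\diamond$ is not given, the same holds with $d$ replaced by $\rho$.*

To read off rates, let $\varphi(r):=\mathrm{OPT}_r(\Lambda/T)-\mathrm{OPT}_0(\Lambda/T)$ be the offline cost of tightening the constraints by $r$.

**Lemma 5.** *For every $r\in(0,\rho/2]$,*
$$\Phi(C)\le\frac1\rho\sqrt{C\sum_t\big(\ell_t^\top(q^\rho-q^*)\big)^2}\le\frac{L\sqrt{CT}}{\rho},\qquad\quad\Phi(C)\le T\varphi(r)+\frac{LC}{2\rho r}.$$

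The first bound recovers the minimax rate. The second yields the new rates.

The function $\varphi$ is convex and piecewise linear. Its slope at $0$ is the *shadow price* of the constraints, that is, the largest sum of optimal Lagrange multipliers of the offline program. Below, $\lambda$ and $r_0\in(0,\rho/2]$ are any numbers with $\varphi(r)\le\lambda r$ on $[0,r_0]$. For example, $\lambda$ can be the shadow price, with $[0,r_0]$ inside the first linear piece.

**Corollary 1.** *On the event of Theorem 3, simultaneously for all $q\in\Delta(M)$ with $r(q)>0$,*
$$\sum_t\ell_t^\top(q_t-q)\le E_T+\frac{LC}{\rho\,r(q)} .$$
*Moreover,*
$$R_T\le E_T+\sqrt{\frac{2\lambda LCT}{\rho}}+\frac{LC}{2\rho r_0}.$$

The same algorithm does better when the losses are stochastic.

**Corollary 2.** *Suppose the losses are i.i.d. with mean $\mu$, and define $\varphi$ using $\mu$ in place of $\Lambda/T$. With probability at least $1-8\delta$,*
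$$R_T\le E_T+\widetilde{\mathcal O}(L\sqrt T)+\lambda\sqrt{CT}+\frac{LC}{\rho r_0}.$$

## 5 Lower bound on the regret

We now show that $\Phi$ is unavoidable instance by instance. The learner may know the transitions and the multiset of losses in advance.

**Theorem 4.** *Let $M$ be any CMDP with $\rho>0$ whose costs are independent Bernoulli variables with means in $[1/4,3/4]$. Fix any $T$ loss vectors, $d\in(0,\rho/2]$ and $V\ge0$. Let $\mathcal N$ consist of $M$ and the CMDPs obtained by adding $\varepsilon/L$ to all mean costs of one constraint, where $0<\varepsilon\le\min\{d,L/8\}$.*

*Suppose an algorithm has $V_T\le V$ with probability at least $7/8$ on every member of $\mathcal N$, under every ordering of the losses. Then there is an ordering for which, on $M$, with probability at least $3/8$,*
$$R_T\ge\Phi\Big(\frac L{1200}\Big)-\widetilde{\mathcal O}\Big(L\sqrt T+LK+\frac{L^2}{d\rho}+\frac{LV}\rho\Big).$$

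A policy with margin $2d$ in $M$ has margin at least $d$ throughout $\mathcal N$, so it can be given to the learner as $\pi^\diamond$. The theorem thus covers safety, with $V=0$, and constant violation, with $d=\rho/2$. It does not cover a learner that is told the *exact* costs of $\pi^\diamond$, since these differ across $\mathcal N$.

By (1), the leading terms of Theorems 3 and 4 are within a factor $\widetilde{\mathcal O}(LD)$ of each other. Two actions suffice to show that both parts of Corollary 1 are tight in $T$, $\rho$, $r$ and $\lambda$.

**Corollary 3.** *Let $\rho\le1/4$, $d=\rho/2$ and $V=\widetilde{\mathcal O}(1/\rho)$. There are instances with $L=m=1$ and two actions on which Theorem 4 gives the following.*

- *(a) For every integer $n\in[\rho^{-2},T]$, we have $\varphi(r)=\lambda r$ on $[0,\rho]$ with $\lambda=n/(\rho T)$, and*
$$R_T\ge\Omega\big(\sqrt{\lambda T/\rho}\big)-\widetilde{\mathcal O}(\sqrt T+\rho^{-2}).$$
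- *(b) For every $r\in[T^{-1/2},\rho/8]$, the optimal policy has margin $r$, and*
$$R_T\ge\Omega\big(1/(\rho r)\big)-\widetilde{\mathcal O}(\sqrt T+\rho^{-2}).$$

For example, take $\rho=T^{-1/4}$ and $\lambda=1$ in part (a). The minimax bound is $T^{3/4}$. The optimal regret under the worst ordering is $\widetilde\Theta(T^{5/8})$. If the losses are instead drawn i.i.d. from the same multiset, `L-OPS` has regret $\widetilde{\mathcal O}(T^{1/2})$.

## Appendix

Appendix A covers related works. Appendices B–D prove the results of Sections 3 and 4, and Appendix E proves the lower bounds. Appendix F states the standard tools we use.

## A Related works

**Hard constraints in CMDPs.** Liu et al. (2021) obtain zero or bounded violation with stochastic losses. For adversarial losses, the closest results are those of Stradi et al. (2025) and Zuo and Stradi (2026). The latter prove safe regret
$$\widetilde{\mathcal O}\big(L^2|X|\sqrt{|A|T}/\rho+L^2|X|^3|A|/(d\rho)\big).$$
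Theorem 3 and Lemma 5 imply this bound, up to logarithms and the margin-free term $L|X|^2D$. The lower bounds in both papers concern particular hard instances.

**Instance-dependent guarantees.** For multi-armed bandits, Genalti et al. (2025) bound the regret by a small-loss term and a term of the form given first in Lemma 5. We do not recover their small-loss term. Their other term can be much larger than $\Phi$. To see this, take the costs of Corollary 3(a), with $T$ odd and losses alternating $(1,0),(0,1),\dots,(1,0)$. That term has order $\sqrt T/\rho$, while Lemma 5 with $r=\rho/2$ gives $\Phi(C)=\widetilde{\mathcal O}(\rho^{-2})$.

With stochastic rewards, Amani et al. (2019) exploit slack at the optimal action, and Hutchinson et al. (2023) bound regret through the distance from the feasible set to its shrunk versions. Hutchinson et al. (2024) and Sridharan and Yoo (2024) treat adversarial losses by mapping optimistic decisions to safe ones. Our notion of optimality, with a fixed multiset and a worst-case order, is the order-oblivious instance optimality of Afshani et al. (2017).

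**Techniques.** Several ingredients come from earlier work.

- Optimistic projection and pessimistic mixing are from Stradi et al. (2025). The loss estimator is from Neu (2015) and Jin et al. (2020).
- Evaluating a policy under its worst transition function, and charging uses of $\pi^\diamond$ to the widths of executed policies, follow Zuo and Stradi (2026). Lemma 4(a) is close to their analysis of the margin search.
- Decaying safety margins appear in Liu et al. (2021) and Zuo et al. (2026).
- Sorting rounds by dyadic confidence width goes back to Auer (2002). Li et al. (2023) mix neighbouring policies in a chain to meet an episode-wise constraint.
- Inequality (3) below is a form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2021).

## B Omitted proofs for the concentration bounds

**Proof of Lemma 1.** Fix a pair and consider its first $k$ visits. If $\xi(k)=1$, the bounds are trivial. Otherwise, Hoeffding's inequality shows that each cost bound fails with probability at most $2e^{-\iota(k)}$, and Fact 1 gives the same for each transition bound. The total failure probability is at most $K(m+|X|)\sum_k2e^{-\iota(k)}=\pi^2\delta/12$. ∎

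**Proof of Lemma 2.** We drop the index $t$. Part (a) follows from
$$\bar g_i^\top q\le(g_i^+)^\top q\le(g_i^-)^\top\widehat q+W(\widehat q)\le\alpha_i-s+W(\widehat q).$$

*Changing the transitions.* Let $P'\in\mathcal P$, and let $\mathbb P,\mathbb P'$ be the trajectory laws of $\pi$ under $P,P'$. We claim that
$$\mathrm{TV}(\mathbb P,\mathbb P')\le6\sqrt\omega,\qquad\mathbb P'(B)\le4\mathbb P(B)+40\omega\quad\text{for every event }B.\tag{3}$$

Let $H(x,a):=\sum_{x'}(\sqrt{P(x'|x,a)}-\sqrt{P'(x'|x,a)})^2$, which is at most $4w(x,a)$. Under $\mathbb P$, consider
$$Z_k:=\prod_{l<k}\sqrt{P'(x_{l+1}|x_l,a_l)/P(x_{l+1}|x_l,a_l)}.$$
Given the path up to $(x_k,a_k)$, the next factor has mean $1-H(x_k,a_k)/2$ and second moment at most $1$.

Let $Z$ be the first value of this process exceeding $2$, or $Z_L$ if there is none. While $Z_k\le2$, the drift of $Z_k$ is at least $-H(x_k,a_k)$ and the drift of $Z_k^2$ is nonpositive. So the drift of $(1-Z_k)^2$ is at most $2H(x_k,a_k)$. Summing over $k$,
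$$\mathbb EZ\ge1-4\omega,\qquad\mathbb E(1-Z)^2\le8\omega.$$
Since $(1-Z_L)^+\le|1-Z|$, we get $\mathrm{TV}=\mathbb E(1-Z_L^2)^+\le2\sqrt{8\omega}\le6\sqrt\omega$.

Let $F$ be the set of trajectories with positive $\mathbb P$-probability and $Z\le2$. On $F$ we have $\mathbb P'\le4\mathbb P$. Moreover,
$$\mathbb P'(F)=\mathbb EZ^2-\mathbb E[Z^2;Z>2]\ge(2\mathbb EZ-1)-4\mathbb E(1-Z)^2\ge1-40\omega .$$
This proves (3).

*Part (b).* Both occupancies in the definition of $W$ arise from $\pi$ and a member of $\mathcal P$. By (3), replacing each by $q$ changes its cost by at most $6L\sqrt\omega$. Hence $W(\widehat q)\le2\xi^\top q+12L\sqrt\omega$. Cauchy–Schwarz gives $\xi^\top q\le\sqrt{L\omega}$, and (b) follows.

*Part (c).* Fix a layer $X_j$ with $j<L$. For $x$ in a layer $k\le j$, let $f_x$ be the law of $x_j$ under $(P,\pi)$ started at $x$. For $k<j$, let $f_{x,a}:=\sum_{x'}P(x'|x,a)f_{x'}$. Sums over $(x,a)$ below range over the layers before $j$.

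For $y\in X_j$, let $P^y\in\mathcal P$ maximize the probability of reaching $y$, and call the maximum $u(y)$. Then $u^\pi(y,a)=u(y)\pi(a|y)$. Write $q(y):=\sum_aq(y,a)$. Telescoping $f_{x_k}(y)$ along a trajectory of $(P^y,\pi)$ gives
$$u(y)-q(y)=\sum_{x,a}q^{P^y,\pi}(x,a)\sum_{x'}(P^y-P)(x'|x,a)\,\big(f_{x'}(y)-f_{x,a}(y)\big).$$
Entrywise, $|P^y-P|\le4\xi\sqrt P+4\xi^2$. By (3), $q^{P^y,\pi}(x,a)\le4q(x,a)+40\omega\pi(a|x)$. Summing over $y$,
$$\sum_{y\in X_j}(u(y)-q(y))\le\sum_{x,a}\big(4q(x,a)+40\omega\pi(a|x)\big)\,b(x,a),\tag{4}$$
where
$$b(x,a):=\sum_{x'}\Big(4\xi(x,a)\sqrt{P(x'|x,a)}+4\xi(x,a)^2\Big)\|f_{x'}-f_{x,a}\|_1 .$$

Clearly $b(x,a)\le16n(x)$. By Cauchy–Schwarz and Pinsker's inequality, also $b\le4\sqrt{2wI}+8w$, where
$$I(x,a):=\sum_{x'}P(x'|x,a)\,\mathrm{KL}(f_{x'}\|f_{x,a})=\mathrm{Ent}(f_{x,a})-\sum_{x'}P(x'|x,a)\,\mathrm{Ent}(f_{x'})$$
and $\mathrm{Ent}$ is Shannon entropy. Concavity gives $\sum_a\pi(a|x)\mathrm{Ent}(f_{x,a})\le\mathrm{Ent}(f_x)$. The entropies therefore telescope, and $\sum_{x,a}q(x,a)I(x,a)\le\mathrm{Ent}(f_{x_0})\le\ln|X|$.

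In (4), use the second bound on $b$ for the term with $q$, and the first for the term with $\pi$. By Cauchy–Schwarz, the right side is at most
$$16\sqrt{2\omega\ln|X|}+32\omega+640|X|^2\omega .$$
Summing over the layers bounds $\|u^\pi-q\|_1$. Adding $\|q-\widehat q\|_1\le12L\sqrt\omega$, which follows from (3), proves (c). ∎

**Proof of Lemma 3.** The variable $Y_t:=\chi_t\sum_{l<L}w_t(x_l,a_l)$ lies in $[0,D]$ and has conditional mean $\chi_tw_t^\top q'_t$. When a pair is visited for the $(l+1)$-th time in a selected episode, its count is at least $l$. Hence
$$\sum_tY_t\le D\sum_{l=0}^{k-1}\xi(l)^2\le D\big(1+\iota(k)(1+\ln k)\big)\le D\big(1+\iota(k)^2/2\big).$$
By Fact 2, the conditional means sum to at most $2D+D\iota(k)^2+2D\ln(1/\delta)\le3D\iota(k)^2$. ∎

## C Omitted proofs for safety and constant violation

**Proof of Proposition 1.** Let $\alpha=1/2$. The actions $a_0,a_1,a_2$ have deterministic costs $\frac12-\rho,\frac12-\frac\rho2,\frac12+\frac\rho2$ and losses $1,0,0$. The given policy is $a_0$, with cost $\beta=\frac12-\rho$. Action $a_1$ is optimal.

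The iterate $\widehat q$ of `S-OPS` starts uniform, and its multiplicative step keeps the weights of $a_1$ and $a_2$ equal. Any distribution with this property is feasible, hence optimistically feasible. So the projection only normalizes, and the two weights stay equal forever. In particular, $\bar g^\top q_t=\frac12-\rho\,q_t(a_0)$.

`S-OPS` selects the given policy with a probability $\nu$ satisfying $\nu\beta+(1-\nu)U\le\frac12$, where $U$ is its pessimistic cost for $\widehat q$, capped at $1$. Its confidence radii are at least $T^{-1/2}$, and equal $1$ at unvisited actions. Hence $U\ge\bar g^\top\widehat q+T^{-1/2}$, which gives
$$\rho\,q_t(a_0)\ge(1-\nu)/\sqrt T\ge(1-q_t(a_0))/\sqrt T .$$
The regret in each episode is therefore $q_t(a_0)\ge1/(1+\rho\sqrt T)$. ∎

**Proof of Theorem 1.** Assume the clean event. By Lemma 2(a) and concavity of $r$, the mixture in Line 3 has margin at least
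$$\theta(s_j-W^j)+(1-\theta)(s_{j-1}-W^{j-1})=0.\tag{5}$$
The mixture in Line 4 has margin at least $-\theta W^h+(1-\theta)d=0$. The default choice in Line 1 is $\pi^\diamond$, which is feasible. ∎

**Proof of Lemma 4.** Since $s_J\le\rho\le s_0$, some $s_j$ lies in $(\rho/2,\rho]$. Its optimistic set is nonempty under the clean event. So $h$ always exists, and $s_h>\rho/2$.

(a) Apply Lemma 3 after the draw, with $\chi_t$ indicating a top play. By Lemma 2(b), the squared widths of the $k$ top plays sum to at most $196L^2\cdot3D\iota(k)^2\le C(k)/4$. Each of these widths exceeds $s_h>\rho/2$. Both claims follow.

(b) By (5), Lemma 2(b) and Jensen's inequality,
$$\frac{s_{j-1}}2\le\theta s_j+(1-\theta)s_{j-1}=\theta W^j+(1-\theta)W^{j-1}\le14L\sqrt{w_t^\top q_t}.$$
Thus the drawn rung $b$ has $s_b^2\le784L^2w_t^\top q_t$. Apply Lemma 3 before the draw, with $\chi_t\equiv1$, and note that $784\cdot3\le2400$. ∎

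**Proof of Theorem 2.** Both claims are trivial if $\rho<1/T$. Otherwise, (5) shows that only top plays can violate a constraint. By Lemma 2(a), each does so by at most its width. Lemma 4(a) gives $k\le k^*$, hence $C(k)\le C^*$, and the claims follow. ∎

## D Omitted proofs for the regret

**Proof of Theorem 3.** If $\rho<1/T$, the last term of $E_T$ exceeds $LT$ and there is nothing to prove. Otherwise, assume the clean event and both parts of Lemma 4. Martingale inequalities are applied to processes stopped at the first episode whose confidence bounds fail. This time is predictable, and it never occurs under the clean event.

Let $\sigma_t:=s_b$ if episode $t$ draws a rung $b$ with $s_b\le\rho/2$, and let $\sigma_t:=0$ otherwise. Such rungs are drawn only in Line 3, so $\sigma$ is an assignment with budget at most $C$. We prove the stronger statement
$$R_T\le\mathrm{val}(\sigma)+E_T.\tag{6}$$

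Let $Y_t:=\widehat\ell_t^{\,\top}\widehat q^{\,b}$ if rung $b$ is drawn, and $Y_t:=0$ if $\pi^\diamond$ is drawn. Since $\widehat q^{\,b}\le u_t^{\pi^b}$, we have $Y_t\in[0,L]$.

*Use of $\pi^\diamond$.* Let $\nu_t$ be the probability of drawing $\pi^\diamond$, which is zero if no policy is given. Otherwise, in Line 4 it equals $\theta W^h/d$. This is the conditional mean of $\mathbb 1\{\text{top play}\}W^h/d\in[0,L/d]$. By Fact 2 and Lemma 4(a), outside an event of probability $\delta$,
$$\sum_t\nu_t\le\frac C{d\rho}+\frac{2L\ln(1/\delta)}d.\tag{7}$$

*Bias of the estimator.* Condition on the past, on $\ell_t$, and on drawing rung $b$. Write $q=q^{P,\pi^b}$, $u=u_t^{\pi^b}$ and $\widehat q=\widehat q^{\,b}$. Since $q\le u$ and $\widehat q\le u$,
$$\ell_t^\top q-\mathbb E[Y_t]=\sum_{x,a}\ell_t(x,a)\,q(x,a)\,\frac{u(x,a)+\eta-\widehat q(x,a)}{u(x,a)+\eta}\le\|u-\widehat q\|_1+\eta K.$$
Average over the draw, using Lemma 2(c) and Jensen's inequality. Then sum over $t$, using Cauchy–Schwarz and the bound $\sum_tw_t^\top q_t\le3D\iota(T)^2$ from the proof of Lemma 4(b). With the Azuma–Hoeffding inequality for $Y_t$, outside an event of probability $\delta$,
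$$\sum_t\ell_t^\top q_t\le\sum_tY_t+L\sum_t\nu_t+\eta KT+\widetilde{\mathcal O}\big(L\sqrt{DT}+L|X|^2D\big).\tag{8}$$

*Concentration of the estimator.* Let $\mathcal T_j$ be the set of episodes that draw rung $j$, and let $\Gamma:=\ln(K(J+1)/\delta)$. For $\ell\in[0,1]$ and $u>0$, the inequality $\ln(1+z)\ge z/(1+z)$ gives $e^{\eta\ell/(u+\eta)}\le1+\eta\ell/u$. A pair is visited with probability at most its upper occupancy bound. Hence, conditionally on the draw,
$$\mathbb E\,e^{\eta\widehat\ell_t(x,a)}\le1+\eta\ell_t(x,a)\le e^{\eta\ell_t(x,a)}.$$
By Markov's inequality and a union bound, outside an event of probability $\delta$,
$$\sum_{t\in\mathcal T_j}\big(\widehat\ell_t(x,a)-\ell_t(x,a)\big)\le\Gamma/\eta\qquad\text{for all }j,x,a.\tag{9}$$

*Rungs with $s_j\le\rho/2$.* Fix $q\in Q_{s_j}$. It belongs to $\widehat Q_t(s_j)$ in every episode, so by Fact 3 the projection does not increase the divergence from $q$. For $t\in\mathcal T_j$, the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$, together with $\widehat q^{\,j}(x,a)\widehat\ell_t(x,a)\le1$, gives
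$$\mathrm{KL}\big(q\,\|\,\widehat q^{\,j}e^{-\eta\widehat\ell_t}\big)-\mathrm{KL}\big(q\,\|\,\widehat q^{\,j}\big)\le\eta\,\widehat\ell_t^{\,\top}q-\eta Y_t+\tfrac{\eta^2}2\|\widehat\ell_t\|_1 .$$
The initial divergence is at most $L\ln K$, and $\tilde q^{\,j}$ does not change outside $\mathcal T_j$. Telescope, apply (9) to both occurrences of $\widehat\ell_t$ on the right, and minimize over $q$:
$$\sum_{t\in\mathcal T_j}Y_t\le\mathrm{OPT}_{s_j}\Big(\sum_{t\in\mathcal T_j}\ell_t\Big)+\frac{2L\Gamma}\eta+\frac{\eta K|\mathcal T_j|}2+\frac{K\Gamma}2.\tag{10}$$

*Rungs with $s_j>\rho/2$.* By Lemma 4, these are drawn at most $C/\rho^2$ times in Line 4 and at most $4C/\rho^2$ times in Line 3. They contribute at most $5LC/\rho^2$ to $\sum_tY_t$.

*Final result.* Sum (10) over $j$ and insert the result, the last bound and (7) into (8). The term of $\mathrm{val}(\sigma)$ at level $0$ is nonnegative, so we may add it. Since $\eta=\sqrt{L/(KT)}$, $K\le D$ and $d\le\rho\le L$, all remaining terms fit in $E_T$. This proves (6), with total failure probability at most $6\delta$. ∎

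**Proof of Lemma 5.** Let $p$ have budget at most $C$. Since $q^*+(s/\rho)(q^\rho-q^*)\in Q_s$,
$$\mathrm{val}(p)\le\frac1\rho\sum_{t,s}p_t(s)\,s\,\ell_t^\top(q^\rho-q^*).$$
Cauchy–Schwarz and $|\ell_t^\top(q^\rho-q^*)|\le L$ give the first claim.

For the second, (2) and $(s-r)^+\le s^2/(4r)$ give
$$\mathrm{OPT}_s(\Lambda_s)\le\mathrm{OPT}_r(\Lambda_s)+\frac{2L}\rho\,n_s(s-r)^+\le\mathrm{OPT}_r(\Lambda_s)+\frac{L\,n_ss^2}{2\rho r}.$$
Sum over $s$ and use $\sum_s\mathrm{OPT}_r(\Lambda_s)\le\mathrm{OPT}_r(\Lambda)$. ∎

**Proof of Corollary 1.** Use the second bound of Lemma 5. For the first claim, take $r=r(q)/2$ and note that $\mathrm{OPT}_0(\Lambda)+T\varphi(r)=\mathrm{OPT}_r(\Lambda)\le\Lambda^\top q$. For the second, take $r=\min\{r_0,\sqrt{LC/(2\rho\lambda T)}\}$, with $r=r_0$ if $\lambda=0$. ∎

**Proof of Corollary 2.** As before, we may assume $\rho\ge1/T$, so that (6) holds. Let $z_s$ attain $\mathrm{OPT}_s(\mu)$. Then
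$$\mathrm{val}(\sigma)\le\sum_t\ell_t^\top z_{\sigma_t}-\mathrm{OPT}_0(\Lambda).$$
The level $\sigma_t$ is drawn without seeing $\ell_t$. Apply the Azuma–Hoeffding inequality to the sum, and Hoeffding's inequality to each entry of $\Lambda$. Outside an event of probability $2\delta$,
$$\mathrm{val}(\sigma)\le\sum_t\varphi(\sigma_t)+\widetilde{\mathcal O}(L\sqrt T).$$
If $s\le r_0$, then $\varphi(s)\le\lambda s$. If $s>r_0$, then (2) gives $\varphi(s)\le Ls/\rho\le Ls^2/(\rho r_0)$. We conclude using $\sum_t\sigma_t^2\le C$ and $\sum_t\sigma_t\le\sqrt{CT}$. ∎

## E Omitted proofs of the lower bounds

**Proof of Theorem 4.** Let $c:=L/1200$, and take an assignment attaining $\Phi(c)$.

*Rounding.* The assignments with the same vectors $\Lambda_s$ and the same budget form a polytope. It is defined by nonnegativity and at most $T+K(J+1)+1$ equations, so a vertex has at most that many nonzero entries. Every episode needs one nonzero entry. Hence at most $K(J+1)+1$ episodes are split between levels. Take such a vertex and move the split episodes to level $0$. Each move lowers the value by at most $L$.

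Next, move every episode of level $s>d/2$ to level $0$. By (2) and superadditivity, the value falls by at most $\sum_{s>d/2}n_sLs/\rho\le2Lc/(d\rho)$.

We now have a partition of the losses into levels $s\le d/2$, with budget at most $c$ and value
$$\Psi\ge\Phi(c)-L\big(K(J+1)+1\big)-\frac{2Lc}{d\rho}.\tag{11}$$
From here on, $n_s$ and $\Lambda_s$ refer to this partition, and empty levels are ignored.

*The ordering.* Present the levels as consecutive blocks $I_s$, in decreasing order of $s$. Shuffle each block uniformly and independently. For $s>0$, the budget implies that $I_s$ ends by episode $c/s^2$.

Let $\bar q_s$ be the average of $q_t$ over $I_s$. Then
$$R_T=\sum_s\Lambda_s^\top\bar q_s-\mathrm{OPT}_0(\Lambda)+Z,\qquad Z:=\sum_s\sum_{t\in I_s}(\ell_t-\Lambda_s/n_s)^\top q_t.\tag{12}$$

To bound $Z$, let $\mu_t$ be the average of the losses of the current block not used before episode $t$. The terms $(\ell_t-\mu_t)^\top q_t$ are martingale differences bounded by $L$. If $k$ losses remain, Fact 4 gives $\mathbb E\|\mu_t-\Lambda_s/n_s\|_\infty\le\sqrt{\ln(2K)/(2k)}$. Summing over $k$ and over the at most $J+1$ blocks,
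$$\mathbb E|Z|\le\zeta:=L\sqrt T+L\sqrt{2T(J+1)\ln(2K)}.$$

*The learner must keep a margin.* Fix a level $s>0$ and a constraint $i$. Let $M'$ be obtained by raising that constraint with $\varepsilon=2s$. Since $s\le d/2$ and $s^2\le c$, we have $\varepsilon\le\min\{d,L/8\}$, so $M'\in\mathcal N$. On $M'$, the event $V_T\le V$ implies
$$B_{s,i}:=\big\{\alpha_i-\bar g_i^\top\bar q_s\ge2s-V/n_s\big\},$$
where $\bar g_i$ still denotes the mean cost in $M$.

The event $B_{s,i}$ is determined by the end of $I_s$. In each episode, exactly $L$ observations have different laws under $M$ and $M'$, and their means lie in $[1/4,7/8]$. By the chain rule and $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, the divergence between the two histories up to that time is at most
$$\frac c{s^2}\cdot L\cdot\frac{64}7\Big(\frac{2s}L\Big)^2=\frac{256c}{7L}\le\frac1{32}.$$
Pinsker's inequality then gives $\mathbb P_M(B_{s,i})\ge7/8-1/8=3/4$.

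*Conditioning.* All probabilities now refer to $M$. Let
$$R:=\Psi-2\zeta-\frac{2LV(J+1)}\rho,\qquad F:=\{V_T\le V,\ R_T<R\}.$$
Suppose that $\mathbb P(F)\ge1/2$. Then $\mathbb P(B_{s,i}\mid F)\ge1/2$ for all $s>0$ and all $i$. On $F$ we also have $\alpha_i-\bar g_i^\top\bar q_s\ge-V/n_s$ for every $s$. Hence $z_s:=\mathbb E[\bar q_s\mid F]\in\Delta(M)$ has margin at least $s-V/n_s$. This includes the level $s=0$.

Since $s\le\rho/2$, mixing $z_s$ with weight $\min\{1,2V/(n_s\rho)\}$ on $q^\rho$ gives a point of $Q_s$. Therefore
$$\Lambda_s^\top z_s\ge\mathrm{OPT}_s(\Lambda_s)-2LV/\rho .$$
Also $\mathbb E[|Z|\mid F]\le2\zeta$. Taking conditional expectations in (12) yields $\mathbb E[R_T\mid F]\ge R$, which contradicts the definition of $F$.

So $\mathbb P(F)<1/2$, and $\mathbb P(R_T\ge R)\ge1-1/2-1/8=3/8$. This holds for the random ordering, and hence for some fixed ordering. Combining it with (11) proves the theorem. ∎

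**Proof of Corollary 3.** Let $\alpha=1/2$ and $c=1/1200$. The actions $a_0$ and $a_1$ have Bernoulli costs with means $1/2-\rho$ and $1/2-r$. The losses are $n$ copies of $(1,0)$ and $T-n$ copies of $(0,0)$. Then $\mathrm{OPT}_0(\Lambda)=0$, and
$$Q_s=\{q:q(a_0)\ge(s-r)/(\rho-r)\}.$$

(a) Take $r=0$, so that $\varphi(s)=ns/(\rho T)=\lambda s$. Since $\rho^{-2}\le n\le T$, some level $s\in\mathcal S$ lies in $(\frac12\sqrt{c/n},\sqrt{c/n}]$. Assign it to the $n$ nonzero losses, and assign level $0$ to the rest. This gives
$$\Phi(c)\ge\frac{ns}\rho\ge\frac{\sqrt{cn}}{2\rho}=\frac12\sqrt{\frac{c\lambda T}\rho}.$$

(b) Take $n=T$ and a level $s\in[2r,4r)$. Assign total mass $c/s^2\le T$ to it, and the rest to level $0$. This gives
$$\Phi(c)\ge\frac c{s^2}\cdot\frac{s-r}\rho\ge\frac c{8\rho r}.$$

In both cases, the term subtracted in Theorem 4 is $\widetilde{\mathcal O}(\sqrt T+\rho^{-2})$. ∎

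## F Auxiliary lemmas from existing works

**Fact 1 (Chernoff bound).** If $\widehat p$ is the average of $k$ independent Bernoulli$(p)$ variables, then $\mathbb P(k\,\mathrm{kl}(\widehat p,p)>z)\le2e^{-z}$ for $z>0$. Moreover, $\mathrm{kl}(\widehat p,p)\ge(\sqrt{\widehat p}-\sqrt p)^2$.

**Fact 2 (Multiplicative martingale bound).** Let $Y_t\in[0,b]$ be adapted to $(\mathcal F_t)$. With probability at least $1-\delta$,
$$\sum_{t\le T}\mathbb E[Y_t\mid\mathcal F_{t-1}]\le2\sum_{t\le T}Y_t+2b\ln(1/\delta).$$
This follows from Markov's inequality, because $e^{-z}\le1-z/2$ on $[0,1]$ makes $\exp\big(\sum_{\tau\le t}(\mathbb E[Y_\tau\mid\mathcal F_{\tau-1}]/2-Y_\tau)/b\big)$ a supermartingale.

**Fact 3 (Pythagorean inequality).** Let $\widehat q$ minimize $\mathrm{KL}(\cdot\,\|\,\tilde q)$ over a compact convex set of nonnegative vectors. Then $\mathrm{KL}(q\|\widehat q)\le\mathrm{KL}(q\|\tilde q)$ for every $q$ in that set.

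**Fact 4 (Hoeffding, 1963).** Let $\widehat\mu$ be the average of $k$ vectors sampled without replacement from a finite multiset in $[0,1]^K$ with mean $\mu$. Each entry of $\widehat\mu-\mu$ is sub-Gaussian with variance proxy $1/(4k)$. Consequently, $\mathbb E\|\widehat\mu-\mu\|_\infty\le\sqrt{\ln(2K)/(2k)}$.
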